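# SIGN REVERSAL, TRANSPOSITION, AND THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how the unit vectors whose sign is reversed by a real square matrix $M$ are related to those whose sign is reversed by $M^T$. The two sets can differ even in dimension. We show that they always have the same integral homology and become homotopy equivalent after repeated suspension. No suspension is needed when the principal minors of $M$ are nonnegative, but for a certain matrix of order six the two sets have different fundamental groups. A homeomorphism respecting signs exists exactly when $M$ is sufficient. We then ask how the solutions of a linear complementarity problem are related to the Lagrange multipliers of its quadratic program. We show that $M$ is row sufficient if and only if, for every right-hand side and at every solution, the solution set has the same local cohomology as the polyhedron of multipliers.

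## 1. Introduction.

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a point of
$$S(q,M)=\{z: z\ge0,\ q+Mz\ge0,\ z^T(q+Mz)=0\}.$$
Associated with it is the quadratic program
$$\text{minimize } z^T(q+Mz)\quad\text{subject to } q+Mz\ge0,\ z\ge0. \tag{1}$$

Cottle, Pang and Venkateswaran [5] studied both problems through the cone
$$\operatorname{rev}M=\{x: x_i(Mx)_i\le0,\ i=1,\dots,n\}.$$
They called $M$ *column sufficient* if all the products $x_i(Mx)_i$ vanish on this cone, *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. Column sufficiency turned out to mean that every $S(q,M)$ is convex. Row sufficiency turned out to mean that every Karush-Kuhn-Tucker (KKT) point of every program (1) solves the LCP. Thus $\operatorname{rev}M$ governs one phenomenon and $\operatorname{rev}M^T$ another. Since neither kind of sufficiency implies the other, we are led to ask: *What must these two cones have in common?*

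Two pieces of an answer are known. By a theorem of Fiedler and Pták [8], $\operatorname{rev}M=\{0\}$ exactly when all principal minors of $M$ are positive, so one cone is trivial if and only if the other is. For sufficient matrices, Adler, Cottle and Verma [1] obtained a relation between the sign patterns in the two cones. We know of no comparison beyond these.

Our answer has three levels. The sections of the two cones by the unit sphere are stably homotopy equivalent for every $M$. They are homotopy equivalent when $M$ belongs to the class $\mathbf P_0$ of matrices with nonnegative principal minors, and homeomorphic when $M$ is sufficient. (See Theorems 3 and 7.) Neither of the last two conclusions extends to the preceding, larger class. (See Theorem 6 and the example in Section 5.)

The transpose also enters (1) through its multipliers. When $M$ is positive semi-definite, the multiplier vectors of any solution are exactly the solutions. Hence a second question: *For which matrices does the solution set still resemble the polyhedron of multipliers?* If resemblance is measured by local cohomology, these are precisely the row sufficient matrices (Theorem 8). It follows that their solution sets, although possibly nonconvex, cannot branch.

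There are related ideas outside complementarity theory. The classical example of an equivalence that holds only stably is that between complements of two embeddings of a complex in a sphere [13]. The nonzero vectors of $\operatorname{rev}M$ are the normals of hyperplanes through the origin that meet $n$ given segments, and the homology of spaces of transversals is studied in [3]. A transposition theorem for a different complex, built from the signs of the entries of a matrix, appears in [9].

## 2. The Associated Matrix Family.

We write $\mathbb S^{n-1}$ for the unit sphere and put
$$R(M)=\operatorname{rev}M\cap\mathbb S^{n-1}.$$
The symbol $\simeq$ denotes homotopy equivalence, and $\Sigma^j$ denotes $j$-fold unreduced suspension, with $\Sigma\emptyset=\mathbb S^0$. Concretely, $\Sigma^jR(M)$ is the set of unit vectors in $\operatorname{rev}M\times\mathbb R^j$. Homology and cohomology have integer coefficients.

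We shall use two standard facts about compact semialgebraic sets.

(i) A continuous map from one such set onto another is a homotopy equivalence if all its fibers are convex. This is a case of Smale's theorem [12].

(ii) If $f\ge0$ is a continuous semialgebraic function on such a set, then the inclusion of $\{f=0\}$ in $\{f\le\delta\}$ is a homotopy equivalence for all small $\delta>0$. (See [6].)

**Definition.** A *family* is a continuous map $A:[0,1]^n\to\mathbb R^{m\times m}$. Its *null set* is
$$N(A)=\{(t,x)\in[0,1]^n\times\mathbb S^{m-1}: A(t)x=0\}.$$
The family *associated with* $M$ is $A_M(t)=I-D+DM$, where $D=\operatorname{diag}(t)$.

Below, $0_j$ is the zero matrix of order $j$.

**Lemma 1.** For every $M\in\mathbb R^{n\times n}$ and $j\ge0$,
$$N(A_M\oplus0_j)\simeq\Sigma^jR(M),\qquad N(A_M^T\oplus0_j)\simeq\Sigma^jR(M^T).$$

**Proof.** The equation $(1-t_i)x_i+t_i(Mx)_i=0$ has a solution $t_i\in[0,1]$ if and only if $x_i(Mx)_i\le0$, and its solutions form an interval. Forgetting $t$ therefore maps $N(A_M\oplus0_j)$ onto $\Sigma^jR(M)$ with convex fibers. Now (i) gives the first assertion.

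For the second, consider the system
$$y=Dv,\qquad v=y-M^Ty.$$
Eliminating $y$ gives $A_M(t)^Tv=0$, whereas eliminating $v$ gives $A_{M^T}(t)y=0$. The two equations thus define mutually inverse linear maps between these kernels, continuous in $t$. After normalization they give a homeomorphism from $N(A_M^T\oplus0_j)$ to $N(A_{M^T}\oplus0_j)$, to which the first assertion applies. ∎

The next lemma rests on the familiar fact that the polar decomposition of a nonsingular matrix is continuous.

**Lemma 2.** If a polynomial family $A$ is a uniform limit of families of nonsingular matrices, then $N(A)\simeq N(A^T)$.

**Proof.** Let $X_\delta$ and $Y_\delta$ be the subsets of $[0,1]^n\times\mathbb S^{m-1}$ on which $\|A(t)x\|\le\delta$ and $\|A(t)^Tx\|\le\delta$, respectively. By (ii), there is an $\varepsilon>0$ such that $X_0\subset X_\delta$ and $Y_0\subset Y_\delta$ are homotopy equivalences for all $\delta\le6\varepsilon$.

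Choose a nonsingular family $B$ within $\varepsilon$ of $A$ in operator norm. The family $W=B(B^TB)^{-1/2}$ is continuous and orthogonal, and $\|B^TWx\|=\|Bx\|$. Hence, for unit vectors $x$,
$$\bigl|\,\|A^TWx\|-\|Ax\|\,\bigr|\le2\varepsilon .$$
Let $Y'_\delta$ be the inverse image of $Y_\delta$ under the homeomorphism $(t,x)\mapsto(t,W(t)x)$. Then
$$X_0\subset Y'_{2\varepsilon}\subset X_{4\varepsilon}\subset Y'_{6\varepsilon}.$$
The composite of any two consecutive inclusions is a homotopy equivalence. The middle inclusion therefore has both a left and a right homotopy inverse, and so $Y_0\simeq Y'_{2\varepsilon}\simeq X_{4\varepsilon}\simeq X_0$. ∎

## 3. Transposition.

If $M$ has a negative principal minor, then $\det A_M$ changes sign and Lemma 2 does not apply. Bordering the family removes this obstacle at the cost of some suspensions.

**Theorem 3.** Let $M\in\mathbb R^{n\times n}$. Suppose that deleting $j$ rows and the corresponding columns of $M$ leaves a $\mathbf P_0$-matrix, the choice $j=n$ being always allowed. Then
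$$\Sigma^jR(M)\simeq\Sigma^jR(M^T).$$
In particular:

(a) For every $M$, the sets $R(M)$ and $R(M^T)$ have isomorphic homology groups, and hence the same number of connected components.

(b) If $M\in\mathbf P_0$, then $R(M)\simeq R(M^T)$.

**Proof.** Let $\alpha$ be the set of retained indices, and let $E$ consist of the $j$ columns of $I$ indexed outside $\alpha$. For $0<\varepsilon<1$, put $s=(1-\varepsilon)t$ and
$$B(t)=\begin{bmatrix}A_M(s)&\varepsilon E\\ \varepsilon E^T&0_j\end{bmatrix}.$$
Then $\det B(t)=\pm\varepsilon^{2j}\det A_M(s)_{\alpha\alpha}$. With the empty minor equal to 1, we have
$$\det A_M(s)_{\alpha\alpha}=\sum_{\beta\subset\alpha}\det M_{\beta\beta}\prod_{i\in\beta}s_i\prod_{i\in\alpha\setminus\beta}(1-s_i)\ \ge\ \prod_{i\in\alpha}(1-s_i)>0 .$$
As $\varepsilon\to0$, the nonsingular families $B$ converge uniformly to $A_M\oplus0_j$. Lemmas 1 and 2 give the equivalence. Part (a) follows because suspension merely shifts reduced homology, and (b) is the case $j=0$. ∎

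**Remark.** Part (b) covers all row sufficient and all column sufficient matrices. For instance, if $M$ is row adequate, that is, if $\operatorname{rev}M^T=\ker M^T$, then $R(M)$ has the homotopy type of the unit sphere of $\ker M$.

Theorem 3 can be stated in terms of the LCP itself. Recall that $(z,u)$ is a KKT pair for (1) if, with $w=q+Mz$ and $v=w+M^T(z-u)$,
$$z,w,u,v\ge0,\qquad z^Tv=u^Tw=0. \tag{2}$$

**Corollary 4.** For every $M\in\mathbb R^{n\times n}$, the spaces
$$\mathcal S(M)=\{(q,z^1,z^2): z^1,z^2\in S(q,M),\ z^1\ne z^2\},$$
$$\mathcal K(M)=\{(q,z,u):(z,u)\text{ is a KKT pair for (1)},\ z\ne u\}$$
have isomorphic homology groups. If $M\in\mathbf P_0$, they are homotopy equivalent.

**Proof.** Given a point of $\mathcal S(M)$, let $w^k=q+Mz^k$ and $x=z^1-z^2$. For $0\le\tau\le1$, subtract $\tau\min(z^1,z^2)$ from both $z^k$ and $\tau\min(w^1,w^2)$ from both $w^k$, and adjust $q$ accordingly. This is a deformation retraction onto the triples of the form $((Mx)^+-Mx^+,x^+,x^-)$. As in the proof of [5, Theorem 6], such a triple lies in $\mathcal S(M)$ exactly when $0\ne x\in\operatorname{rev}M$. Thus $\mathcal S(M)\simeq R(M)$.

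Conditions (2) say that $z$ and $u$ both belong to $S(q+Mz-M^Tu,\,M^T)$. Hence $\mathcal K(M)$ is homeomorphic to $\mathcal S(M^T)$, and Theorem 3 applies. ∎

The sets being compared can be as complicated as any finite complex.

**Proposition 5.** For every nonempty finite simplicial complex $K$, there is an $M\in\mathbf P_0$ such that $R(M)$ is homotopy equivalent to two disjoint copies of $K$.

**Proof.** Place $K$ in the standard simplex of $\mathbb R^m$. Let $F_1,\dots,F_r$ be its facets, and put $\ell_k(p)=\sum_{i\in F_k}p_i$. Take variables $x_0,p_1,\dots,p_{m-1},s_2,\dots,s_r$, and set $p_m=x_0-p_1-\dots-p_{m-1}$ and $s_1=\ell_1(p)$. Consider the pairs of linear forms
$$(p_i,\ p_1+\dots+p_i-x_0),\qquad (s_k-s_{k-1},\ s_k-\ell_k(p)),\qquad (x_0,\ x_0-s_r),$$
where $i<m$ and $k\ge2$. The first members form a coordinate system. Let $M$ express the second members in these coordinates.

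On $\operatorname{rev}M$, the equation $x_0=0$ forces all variables to vanish. So $R(M)$ consists of two copies of the slice $x_0=1$. That slice is defined by the conditions that $p$ lie in the simplex, that $s_k$ lie between $s_{k-1}$ and $\ell_k(p)$, and that $s_r=1$. Let $\bar s_k=\max_{l\le k}\ell_l(p)$. The homotopy
$$s_k\mapsto\max(s_k,\min(\tau,\bar s_k)),\qquad 0\le\tau\le1,$$
preserves these conditions and retracts the slice onto the graph of $\bar s$ over $K$.

Finally, $A_M(t)$ can be singular only if the parameter belonging to the last pair equals 1. Hence $\det A_M>0$ on $[0,1)^n$. Its values at the vertices of the cube are the principal minors of $M$, which are therefore nonnegative. ∎

## 4. The Role of Suspension.

One might suspect that the suspensions in Theorem 3 are an artifact of the proof. We now show that they cannot be omitted.

**Theorem 6.** Let
$$M=\begin{bmatrix}-2&1&-1&1&1&1\\2&-1&2&-1&-1&-1\\1&-1&0&0&0&0\\0&0&0&0&1&0\\0&0&0&0&0&1\\0&0&0&1&0&0\end{bmatrix}.$$

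(a) $R(M^T)$ is homotopy equivalent to a wedge of four circles and three 2-spheres.

(b) $R(M)$ has a closed connected surface of Euler characteristic $-2$ as a retract.

Consequently, the fundamental group of $R(M^T)$ is free and that of $R(M)$ is not.

**Proof.** Both parts involve the cone
$$H=\{(x_4,x_5,x_6): x_4x_5\le0,\ x_5x_6\le0,\ x_6x_4\le0\}.$$
It is the cone over the hexagon whose successive vertices are the signed unit vectors $e_4,-e_5,e_6,-e_4,e_5,-e_6$.

(a) Put $c=y_1-y_2$. Then $y\in\operatorname{rev}M^T$ if and only if
$$(y_2+c)(y_3-2c)\le0,\qquad y_2(c-y_3)\le0,\qquad y_3(y_2-c)\le0, \tag{3}$$
$$y_4(c+y_6)\le0,\qquad y_5(c+y_4)\le0,\qquad y_6(c+y_5)\le0. \tag{4}$$
For $c=0$, these say that $y_2y_3=0$ and $(y_4,y_5,y_6)\in H$. The corresponding part $Y^0$ of $R(M^T)$ consists of four discs bounded by the hexagon. It is homotopy equivalent to a wedge of three 2-spheres.

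For $c=1$, the solutions $(y_2,y_3)$ of (3) form the set
$$\bigl([-1,0]\times[0,1]\bigr)\cup\bigl([0,1]\times[1,2]\bigr),$$
which is bounded and star-shaped about $(0,1)$. The solutions of (4) form the cube $[-1,0]^3$ together with three wings, namely
$$\{y_4\ge0,\ -1\le y_5\le0,\ y_6\le-1\}$$
and its cyclic shifts. The wings are pairwise disjoint, and each meets the cube in a segment. Their recession cones are spanned by three pairwise disjoint edges of the hexagon.

Let $Y^+$ be the closure of the part of $R(M^T)$ where $c>0$. It meets $Y^0$ in exactly those three edges. Moving $(y_2,y_3)$ linearly to $(0,c)$ retracts $Y^+$ onto a union of four convex spherical polytopes, three of which are pairwise disjoint and meet the fourth. Hence $Y^+$ is contractible. Attaching a contractible complex to a connected one along three disjoint arcs adds two circles to the homotopy type. Since $R(M^T)=Y^0\cup Y^+\cup(-Y^+)$, part (a) follows.

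(b) Put $p=(x_1,(Mx)_3)$, $r=((Mx)_1,x_3)$, and $x'=(x_4,x_5,x_6)$. Then $x_2=p_1-p_2$ and $(Mx)_2=r_2-r_1$. Let $b$ denote the sum of the coordinates of a vector. The map $x\mapsto(p,r,x')$ identifies $\operatorname{rev}M$ linearly with
$$\{(p,r,x')\in Q\times H: b(p,r)=b(x')\}, \tag{5}$$
where
$$Q=\{(p,r): p_1r_1\le0,\ p_2r_2\le0,\ (p_1-p_2)(r_1-r_2)\ge0\}.$$

On $Q$, if one of $p,r$ has entries of strictly opposite signs, then the other vanishes. Moreover, two nonzero vectors $p,r$ cannot be both nonnegative or both nonpositive. Thus $Q$ is the union of
$$C_1=\{r=0\},\quad C_2=Q\cap\{p\ge0\ge r\},\quad C_3=\{p=0\},\quad C_4=-C_2 .$$
With indices modulo 4, let
$$Z_k=C_k\cap\{b=0\},\qquad E_k=(C_k\cup C_{k+1})\cap\{(-1)^{k+1}b\ge0\}.$$
The closed cones $E_k$ cover $Q$. Distinct $Z_k$ meet only at the origin, and
$$E_{k-1}\cap E_k=Z_k,\qquad E_1\cap E_3=E_2\cap E_4=\{0\}.$$

Write $e=(1,1)$ and $f=(1,-1)$. Let $\Pi\subset Q$ be the cone over the octagon with successive vertices
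$$(f,0),\ (e,0),\ (e,-e),\ (0,-e),\ (0,f),\ (0,e),\ (-e,e),\ (-e,0).$$
The rays on which $b=0$ cut $\Pi$ into four *leaves*, the $k$-th lying in $E_k$. Likewise they cut $H$ into six leaves. In both cones the sign of $b$ alternates from leaf to leaf. Each leaf is homeomorphic to a half-plane by positively homogeneous coordinates $(s,b)$, where $s=-\|\cdot\|$ on its first boundary ray and $s=\|\cdot\|$ on its second.

By Tietze's theorem, the coordinate $s$ on the $k$-th leaf of $\Pi$ extends to a continuous, positively homogeneous function on $E_k$ that equals $-\|\cdot\|$ on $Z_k$ and $\|\cdot\|$ on $Z_{k+1}$. Then $(s,b)$ retracts $E_k$ onto its leaf. These four maps agree on overlaps, so they form a retraction $Q\to\Pi$ that preserves $b$ and vanishes only at the origin. By (5), $R(M)$ retracts onto the unit section of
$$\{(\pi,x')\in\Pi\times H: b(\pi)=b(x')\}.$$

In this section, the part $b=0$ is the complete bipartite graph on $4+6$ vertices. Each of the 12 pairs of leaves of equal sign, one from $\Pi$ and one from $H$, contributes a half-space with coordinates $(s,s',b)$, and hence a quadrilateral disc. Every edge lies in exactly two discs. The discs at a vertex form a single cycle, of length six or four. The section is therefore a closed connected surface, with Euler characteristic $10-24+12=-2$.

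By Theorem 3(a), $R(M)$ is connected. Its fundamental group contains that of the surface, which is not free. Since subgroups of free groups are free, the last assertion follows. ∎

**Remark.** We have not determined whether six is the least order of such an example, nor whether some number of suspensions independent of $n$ always suffices.

## 5. The Role of Sufficiency.

Within $\mathbf P_0$, homotopy equivalence cannot be improved to homeomorphism, even under one of the two sufficiency hypotheses.

**Example.** The matrix $M=\begin{bmatrix}0&1\\0&1\end{bmatrix}$ is column sufficient. Here $\operatorname{rev}M=\{x_2=0\}$ and $\operatorname{rev}M^T=\{y_2(y_1+y_2)\le0\}$. Thus $R(M)$ is a pair of points and $R(M^T)$ is a pair of arcs.

With both hypotheses the improvement is possible. We use Väliaho's theorem [14] that for each sufficient $M$ there is a constant $c$ with
$$\sum_i[x_i(Mx)_i]^-\le c\sum_i[x_i(Mx)_i]^+\quad\text{for all }x. \tag{6}$$
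The claim in the following proof is essentially the theorem of Adler, Cottle and Verma [1]. The perturbation used to derive it from (6) also occurs in [7].

**Theorem 7.** For $M\in\mathbb R^{n\times n}$, these conditions are equivalent:

(a) $M$ is sufficient.

(b) There is a positively homogeneous, piecewise linear homeomorphism $x\mapsto y$ of $\operatorname{rev}M$ onto $\operatorname{rev}M^T$ such that $(x,Mx)$ and $(y,-M^Ty)$ always have the same sign pattern.

**Proof.** (a) ⇒ (b). Consider the subspaces $L=\{(x,Mx)\}$ and $L'=\{(y,-M^Ty)\}$ of $\mathbb R^{2n}$. Call $(a,b)$ *complementary* if $a_ib_i=0$ for all $i$. By (a), the two cones parametrize the complementary vectors of $L$ and $L'$. Say that one vector *conforms* to another if each of its nonzero entries has the sign of the corresponding entry of the other.

We claim that for each nonzero complementary $(x,Mx)$, some nonzero vector of $L'$ conforms to it. After conjugating $M$ by a diagonal matrix of signs, we may assume $x\ge0$ and $Mx\ge0$. Let $\sigma=\{i:x_i+(Mx)_i>0\}$. Suppose some $\xi$ had $\xi_\sigma>0$ and $(M\xi)_\sigma>0$. The products belonging to $x-\varepsilon\xi$ would then be negative of order $\varepsilon$ on $\sigma$, and $O(\varepsilon^2)$ elsewhere, contrary to (6). By Gordan's theorem, there are thus $y,v\ge0$, supported in $\sigma$ and not both zero, with $v+M^Ty=0$. As $v^Tx+y^TMx=0$, the vector $(y,v)\in L'$ conforms to $(x,Mx)$. This proves the claim. Applying it to $M^T$ gives the same statement with $L$ and $L'$ exchanged.

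Now let a complementary vector have minimal nonempty support in $L$. Using the claim twice shows that some vector of $L'$ has exactly its sign pattern. Every vector of a subspace is a sum of vectors of minimal support that conform to it [11]. Hence, by symmetry, $L$ and $L'$ have the same complementary sign patterns.

These patterns divide each cone into a fan of pointed polyhedral cones, whose face relation is conformity. Choose a relative interior point in each nonzero cone of the two fans, match the points with equal patterns, and extend linearly over the barycentric subdivisions. This is the required map.

(b) ⇒ (a). The products $x_i(Mx)_i$ and $y_i(M^Ty)_i$ are nonpositive and have opposite signs. Hence both vanish. ∎

## 6. The Role of Row Sufficiency.

We turn to our second question. For $z\in S(q,M)$, let $U(z)$ be the set of all $u$ satisfying (2). It is a convex polyhedron containing $z$.

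If $M$ is positive semi-definite, then $M^Tx=-Mx$ on both reversal cones. The vector $v$ in (2) is then $q+Mu$, and one obtains $U(z)=S(q,M)$. For other matrices we compare the two sets near their common point $z$. The *local cohomology* of a set $X$ at $z$ is $H^*(X,X\setminus\{z\})$.

Let $\alpha=\{i:z_i>0\}$, let $\gamma=\{i:(q+Mz)_i>0\}$, and let $\beta$ contain the remaining indices. Near $z$, the sets $S(q,M)$ and $U(z)$ coincide with $z+\Gamma$ and $z+\Delta$, where
$$\Gamma=\{x: x_\gamma=0,\ (Mx)_\alpha=0,\ x_\beta\ge0,\ (Mx)_\beta\ge0,\ x_\beta^T(Mx)_\beta=0\},$$
$$\Delta=\{y: y_\gamma=0,\ (M^Ty)_\alpha=0,\ y_\beta\ge0,\ (M^Ty)_\beta\le0\}.$$
The local cohomology of such a cone at the origin is its compactly supported cohomology $H_c^*$. For the convex cone $\Delta$, this is $\mathbb Z$ in degree $\dim\Delta$ if $\Delta$ is a subspace, and it is zero otherwise.

When $M$ is sufficient, the map of Theorem 7 carries $\Gamma$ onto $\Delta$. The next result identifies what row sufficiency alone preserves.

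**Theorem 8.** For $M\in\mathbb R^{n\times n}$, these conditions are equivalent:

(a) $M$ is row sufficient.

(b) For every $q$ and every $z\in S(q,M)$, the sets $S(q,M)$ and $U(z)$ have isomorphic local cohomology at $z$ in every degree.

**Proof.** (a) ⇒ (b). Let $V=\{x:x_\gamma=0,\ (Mx)_\alpha=0\}$. By linear algebra, a form $a^Tx_\beta+b^T(Mx)_\beta$ vanishes on $V$ if and only if there is a $y$ with
$$y_\gamma=0,\qquad (M^Ty)_\alpha=0,\qquad y_\beta=b,\qquad (M^Ty)_\beta=-a. \tag{7}$$
For disjoint $\sigma,\tau\subset\beta$, let $G(\sigma,\tau)$ be the set of $x\in V$ for which $(x_i,(Mx)_i)$ lies in the open positive quadrant when $i\in\sigma$, in the closed quadrant when $i\in\tau$, and on the boundary of the quadrant for the other $i\in\beta$. Thus $\Gamma=G(\emptyset,\emptyset)$. We claim that
$$H_c^*(G(\sigma,\tau))=0\quad\text{whenever }\tau\ne\emptyset. \tag{8}$$

First let $\sigma\cup\tau=\beta$. There is a $d\in V$ whose pairs $(d_i,(Md)_i)$ are nonnegative on $\sigma$, and nonpositive but not all zero on $\tau$. Otherwise Tucker's theorem of the alternative would give a form vanishing on $V$, with $a_i,b_i\ge0$ on $\sigma$ and $a_i,b_i<0$ on $\tau$. The vector $y$ in (7) would then satisfy $y_i(M^Ty)_i\le0$ for all $i$, strictly on $\tau$, contrary to (a).

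A line in direction $d$ meets $G(\sigma,\tau)$, if at all, in a half-open interval $(s_0,s_1]$. Here $s_1$ is finite and depends continuously on the line, while $s_0$ is either continuous or identically $-\infty$. Hence $G(\sigma,\tau)$ is homeomorphic to the product of a locally compact space with $[0,\infty)$, and (8) holds.

For $i\in\beta\setminus(\sigma\cup\tau)$, the set $G(\sigma,\tau)$ is closed in $G(\sigma,\tau\cup\{i\})$, with complement $G(\sigma\cup\{i\},\tau)$. The long exact sequence of this decomposition proves (8) in general, by downward induction on $|\sigma\cup\tau|$. The same sequence with $\tau=\emptyset$ now gives
$$H_c^k(G(\sigma,\emptyset))\cong H_c^{k+1}(G(\sigma\cup\{i\},\emptyset)),$$
and therefore
$$H_c^k(\Gamma)\cong H_c^{k+|\beta|}(G(\beta,\emptyset)). \tag{9}$$

The set $G(\beta,\emptyset)$ is open and convex in $V$. By Gordan's theorem and (7), it is nonempty exactly when $y_\beta=(M^Ty)_\beta=0$ throughout $\Delta$, that is, when $\Delta$ is a subspace. If it is empty, then $H_c^*(\Gamma)$ and $H_c^*(\Delta)$ both vanish. If it is nonempty, let $\rho=\operatorname{rank}M_{\alpha,\alpha\cup\beta}$. Then $\dim V=|\alpha|+|\beta|-\rho$ and $\dim\Delta=|\alpha|-\rho$. By (9), $H_c^*(\Gamma)$ is $\mathbb Z$ in degree $\dim\Delta$, as required.

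(b) ⇒ (a). Every partition $(\alpha,\beta,\gamma)$ arises from some $q$ and $z$. Placing an index in $\gamma$ amounts to deleting it. A principal pivot exchanges $x_i$ with $(Mx)_i$, and $y_i$ with $-(M^Ty)_i$, for the pivoted indices. Hence (b) passes to principal submatrices and to principal pivotal transforms.

Cottle and Guu [4] proved that a matrix is row sufficient if and only if all principal submatrices of order at most two of all its principal pivotal transforms are. So we need only treat $n\le2$.

If $n=1$ and $M<0$, take $\beta=\{1\}$. Then $\Gamma$ is a point and $\Delta$ is a ray, contrary to (b). Thus (b) forces all diagonal entries of all principal pivotal transforms to be nonnegative.

Suppose $M=\begin{bmatrix}a&b\\c&d\end{bmatrix}$ satisfies (b) but is not row sufficient. Its principal minors are not all positive, so after a pivot and a permutation we may assume $a=0$. Such a matrix is row sufficient if $bc<0$, if $b=0<d$, or if $b=c=0$. If $bc>0$ and $d>0$, a pivot on $d$ produces a negative diagonal entry. Up to permutation, three cases remain.

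1. If $b\ne0=c$, take $\alpha=\{1\}$ and $\beta=\{2\}$. Then $\Gamma$ is a line and $\Delta$ is not a subspace.
2. If $b,c>0$ and $d=0$, take $\beta=\{1,2\}$. Then $\Gamma$ is a union of two rays and $\Delta$ is a point.
3. If $b,c<0$ and $d=0$, take $\beta=\{1,2\}$. Then $\Gamma$ is a point and $\Delta$ is a quadrant.

Each case contradicts (b). ∎

**Corollary 9.** Let $M$ be row sufficient, and let $z\in S(q,M)$.

(a) The solution $z$ is isolated if and only if its multiplier vector is unique.

(b) If $S(q,M)$ is a $k$-manifold without boundary near $z$, then $\dim U(z)=k$.

(c) The solution set does not branch at $z$: the cone $\Gamma$ is not homeomorphic to a union of three or more $k$-dimensional half-spaces glued along their common boundary.

**Proof.** Local cohomology in degree zero is nonzero exactly at isolated points, which gives (a) because $U(z)$ is convex. At a $k$-manifold point it is $\mathbb Z$ in degree $k$, which gives (b). For $m$ half-spaces glued as in (c), $H_c^k$ has rank $m-1$, whereas $H_c^*(\Delta)$ has rank at most one. ∎

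**Remarks.**

1. Mangasarian [10] characterized isolated solutions for arbitrary $M$. For row sufficient $M$, part (a) reduces the question to linear programming. Its case $q=z=0$ follows from [5] and the theorem of Aganagić and Cottle [2].

2. Theorem 8 cannot be strengthened to a local homeomorphism, and Corollary 9(c) does not extend to $\mathbf P_0$. Consider
$$M_1=\begin{bmatrix}0&0&0\\1&1&1\\1&1&1\end{bmatrix},\qquad M_2=\begin{bmatrix}0&0&0\\-1&1&0\\-1&2&0\end{bmatrix}.$$
The matrix $M_1$ is row sufficient. For $q=(0,-1,-1)$, its solution set is a triangle with a ray attached at $z=(1,0,0)$, while $\Delta$ is a line. The matrix $M_2$ belongs to $\mathbf P_0$. For $q=(0,1,1)$, its solutions are the $z\ge0$ with $z_2=(z_1-1)^+$ and $z_3|z_1-1|=0$. They form three arcs meeting at $(1,0,0)$.

## References

1. I. Adler, R.W. Cottle and S. Verma, Sufficient matrices belong to L, *Mathematical Programming* 106:391–401 (2006).
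2. M. Aganagić and R.W. Cottle, A note on Q-matrices, *Mathematical Programming* 16:374–377 (1979).
3. J. Bracho and L. Montejano, Helly-type theorems on the homology of the space of transversals, *Discrete and Computational Geometry* 27:387–393 (2002).
4. R.W. Cottle and S.-M. Guu, Two characterizations of sufficient matrices, *Linear Algebra and Its Applications* 170:65–74 (1992).
5. R.W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Technical Report SOL 87-15, Stanford University, 1987; *Linear Algebra and Its Applications* 114/115:231–249 (1989).
6. A.H. Durfee, Neighborhoods of algebraic sets, *Transactions of the American Mathematical Society* 276:517–530 (1983).
7. M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).
8. M. Fiedler and V. Pták, On matrices with non-positive off-diagonal elements and positive principal minors, *Czechoslovak Mathematical Journal* 12:382–400 (1962).
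9. F. Frick, K. Hosseini and A. Vasileuski, A $\mathbb Z_2$-topological framework for sign-rank lower bounds, arXiv:2604.01510 (2026).
10. O.L. Mangasarian, Locally unique solutions of quadratic programs, linear and nonlinear complementarity problems, *Mathematical Programming* 19:200–212 (1980).
11. R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and Its Applications* (University of North Carolina Press, Chapel Hill, 1969) pp. 104–127.
12. S. Smale, A Vietoris mapping theorem for homotopy, *Proceedings of the American Mathematical Society* 8:604–610 (1957).
13. E.H. Spanier and J.H.C. Whitehead, Duality in homotopy theory, *Mathematika* 2:56–80 (1955).
14. H. Väliaho, $P_*$-matrices are just sufficient, *Linear Algebra and Its Applications* 239:103–108 (1996).
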